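\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino}

\newtheorem{observation}[theorem]{Observation}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Welfare Limits for Ascending Item-Price Auctions\\
with Near-Submodular Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bousquet, Cai and Vetta~\cite{BCV15} proved that, for $\alpha$-near-submodular
bidders, the simultaneous multiple-round auction (SMRA) has welfare ratio at most
$1+\alpha$ under truthful bidding and at most $1+\alpha^2$ under locally optimal
bidding. Their tightness examples concern the SMRA alone. We ask how much a
different ascending auction could gain.

For truthful bidding we study \emph{clock auctions}, which raise anonymous item
prices by an arbitrary deterministic rule and observe the sets demanded, without
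standing high bids. If the final allocation is also deterministic, we show that the
welfare ratio is $\Omega(\alpha)$. If it may be drawn by lottery, the best possible
ratio is $\Theta(\sqrt{\alpha}\log\alpha)$ as $\alpha\to\infty$. Neither lower bound
restricts the number of rounds or the auctioneer's computation.

For locally optimal bidding we allow randomization, personalized prices and standing
high bids. In the worst case over locally optimal bids, every such ascending
item-price auction has welfare ratio at least $\alpha^2$. So the SMRA is optimal in
this class up to an additive $1$.

\vspace{5pt}
\noindent{\bf Keywords:} ascending auctions, clock auctions, SMRA, lower bounds,
near-submodular.
\end{abstract}

\section{Introduction}
Spectrum is usually sold by posting a price for each licence, asking the bidders what
they want, and raising some of the prices. The simultaneous multiple-round auction
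(SMRA) and the combinatorial clock auction (CCA)~\cite{PRRS03} both work this way.
With truthful bidders and negligible increments, the SMRA is efficient for gross
substitutes~\cite{Mil00} and obtains half of the optimal welfare for submodular
valuations~\cite{FKL12,BCV15}.

Bousquet, Cai and Vetta~\cite{BCV15} determined what happens when complementarities
can inflate a marginal value by a factor of at most $\alpha$. The SMRA then loses a
factor of at most $1+\alpha$ under (conditional) truthful bidding, $1+\alpha^2$ under
locally optimal bidding, and $1+\alpha$ under profit-maximizing secure bidding. They
also gave examples on which it loses about $\alpha$, $\alpha^2$ and $\alpha$.

These examples exploit one particular rule: the SMRA chooses the provisional winner
of each item at random, and so scatters complementary items. In their example for
truthful bidding, a fixed priority order would give the optimal allocation. Details
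of this kind can matter greatly. For instance, the CCA acquires a polylogarithmic
guarantee for small bundles once its price increments are proportional to
demand~\cite{BCHV16}. How much of the loss in the SMRA is due to its rules, and how
much is due to ascending prices themselves?

\subsection{Our Results}
There are $n$ bidders and a set $\Omega$ of $m$ items. Valuations are monotone with
$v(\emptyset)=0$, and utilities are quasi-linear. Write
$v(j\mid S)=v(S\cup j)-v(S)$. A valuation is \emph{$\alpha$-near-submodular} if
\[
v(j\mid S')\le\alpha\cdot v(j\mid S)
\qquad\text{for all } S\subseteq S' \text{ and } j\notin S'.
\]
The \emph{welfare ratio} of an auction is the worst-case ratio of the optimal welfare
$\OPT$ to the expected welfare of the auction. The worst case is over all $n$ and
$m$, all $\alpha$-near-submodular valuations, and all bids permitted by the bidding
model.

A \emph{clock auction} raises anonymous item prices by a deterministic rule and sees
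a utility-maximizing set of each bidder in each round. It may then output any
allocation, even one containing sets that nobody bid on. (Section~\ref{sec:model}
gives the details.) Our first result is that no choice of deterministic increment,
stopping and allocation rules improves on the guarantee of the SMRA by more than a
constant factor.

\begin{theorem}\label{thm:det}
Under truthful bidding, every clock auction with a deterministic allocation rule has
welfare ratio $\Omega(\alpha)$.
\end{theorem}

A lottery held after the bidding has ended does break this barrier, and we determine
by how much.

\begin{theorem}\label{thm:lot}
Under truthful bidding,\\
(i) every clock auction with a randomized allocation rule has welfare ratio
$\Omega(\sqrt{\alpha}\log\alpha)$;\\
(ii) given a positive lower bound on $\OPT$, there is such an auction with welfare
ratio at most $192\sqrt{\alpha}\,\lceil\log_2 (32\alpha)\rceil$.
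\end{theorem}

Both lower bounds come from one construction, given in Section~\ref{sec:lower}. They
hold even if every bidder always reports her unique largest demanded set. The auction
of part (ii) is in Section~\ref{sec:upper}. These are asymptotic statements about
$\alpha$: the constants are large, and so are the hard instances. The SMRA is the
benchmark for these two theorems, but it is not itself a clock auction, since its
bids are conditional on provisional sets.

For locally optimal bidding we can treat a much larger class, which contains the SMRA
and all clock auctions. We also obtain the exact leading term
(Section~\ref{sec:local}).

\begin{theorem}\label{thm:local}
Let $\alpha>1$. Under locally optimal bidding, every ascending item-price auction has
welfare ratio at least $\alpha^2$. This holds even with randomization, personalized
prices and standing high bids.
\end{theorem}

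Finally, Section~\ref{sec:secure} records the much simpler fact that no item-price
auction has ratio below $\alpha$ under profit-maximizing secure bidding.

The closest earlier lower bounds are due to Blumrosen and Nisan~\cite{BN10}. They
showed that ascending item-price auctions can guarantee only a vanishing fraction of
the optimal welfare for general valuations. We follow them in viewing an auction as a
single monotone sequence of demand queries. The new difficulty is that a
near-submodular bidder cannot be all-or-nothing: her bid for a package certifies some
value for every part of it. Theorem~\ref{thm:lot}(ii) shows that an auctioneer can
exploit this.

The earlier guarantees that we know for this class of valuations lose a factor at
least linear in $\alpha$. They include the ratio $1+\alpha$ of the greedy algorithm
of Lehmann, Lehmann and Nisan~\cite{LLN06}; see also Roughgarden, Talgam-Cohen and
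Vondr\'ak~\cite{RTV16} on the robustness of welfare guarantees. The term ``clock
auction'' is also used for single-parameter bidders with one clock
each~\cite{FGGS22}, which is a different model.

\section{Ascending Item-Price Auctions}\label{sec:model}
For a vector $p$ indexed by items, let $p(S)=\sum_{j\in S}p_j$. Let
$x^+=\max(x,0)$. An auction knows $n$, $m$ and $\alpha$, learns about the valuations
only through the bids, and must stop on every instance. We fix the unit of money by
assuming $\OPT\ge1$. This is used only to choose an increment in
Section~\ref{sec:upper}, and all our hard instances satisfy it.

\subsection{Auctions and Bids}
\noindent\underline{Clock auctions}: The auction posts price vectors
$0=p^0\le p^1\le p^2\le\cdots$, each a function of the earlier bids. In round
$t\ge1$, a \emph{truthful} bidder $i$ reports a \emph{demanded} set, that is, a
maximizer of $v_i(S)-p^t(S)$. When it stops, the auction outputs an allocation
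$(S_1,\dots,S_n)$. The allocation rule is \emph{deterministic} if the bids determine
the allocation, and \emph{randomized} if they determine a distribution from which it
is drawn. The CCA as analysed in~\cite{BCHV16}, which has no supplementary sealed-bid
round, is an example.

\vspace{5pt}
\noindent\underline{Ascending item-price auctions}: In round $t$, bidder $i$ is quoted
her own price vector $p_i^t$, which is non-decreasing in $t$. She has a provisional
set $S_i^t$, initially empty, and bids on a set
$T_i^t\subseteq\Omega\setminus S_i^t$. The auction then chooses any
$S_i^{t+1}\subseteq S_i^t\cup T_i^t$. The final allocation is again arbitrary, and
all choices of the auction may be random. In the SMRA, the quoted price of an item is
its standing price plus the increment.

As in~\cite{BCV15}, a bid $T$ is \emph{locally optimal}, given a provisional set $S$
and quoted prices $p$, if $v(S\cup T)-p(T)$ cannot be increased by adding one item to
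$T$, deleting one, or exchanging one.

\subsection{Valuations that a Clock Cannot Distinguish}
Our truthful bidders will split the items into \emph{parcels} and give up one parcel
at a time. The next lemma shows that such bids leave undetermined how much of the
value of a parcel lies in its individual items.

\begin{lemma}\label{lem:parcel}
Let $\alpha\ge2$, let $\mathcal E$ be a partition of $\Omega$, and let $a,b\ge0$ be
vectors with $a/\alpha\le b\le a/2$. Define
\[
v(S)=|S|+b(S)+\sum_{E\in\mathcal E}\pi_E(S),\qquad
\pi_E(S)=\Big(a(E)-b(E)-(\alpha-1)\sum_{j\in E\setminus S}(1+b_j)\Big)^+ .
\]
Then $v$ is an $\alpha$-near-submodular valuation. Given prices $p$, put
$q_j=(p_j-1)^+$, and suppose that on each $E\in\mathcal E$ either $q\le a$ or
$q\ge a$. Then the unique largest demanded set is
\begin{equation}\label{eq:demand}
\{j:p_j\le1\}\ \cup\ \bigcup\{E\in\mathcal E: q\le a\text{ on }E\}.
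\end{equation}
In particular, this set does not depend on $b$.
\end{lemma}
\begin{proof}
Every marginal value of $j$ lies between $1+b_j$ and $\alpha(1+b_j)$. So $v$ is
monotone and $\alpha$-near-submodular. Let $f_E(S)=b(S\cap E)+\pi_E(S)$. Since
$(\alpha-1)(1+b_j)>a_j-b_j$ and $b\le a/2$, we have $f_E(S)\le a(S\cap E)$, with
equality exactly when $E\subseteq S$ or $a(S\cap E)=0$. In particular
$v(\emptyset)=0$. Now
\[
v(S)-p(S)=\sum_{j\in S}(1-p_j)^+ +\sum_{E\in\mathcal E}\big(f_E(S)-q(S\cap E)\big).
\]
If $q\le a$ on $E$, the term for $E$ is maximized by taking all of $E$. Otherwise
$q\ge a$ and $q\ne a$ on $E$. The term is then at most $0$, with equality exactly
when $q(S\cap E)=0$. So the set~(\ref{eq:demand}) maximizes every term and contains
every other maximizer. \qed
\end{proof}

We call $\pi_E$ the \emph{bonus} of the parcel $E$.

\section{Lower Bounds under Truthful Bidding}\label{sec:lower}
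We now prove Theorem~\ref{thm:det} and Theorem~\ref{thm:lot}(i). In
Section~\ref{sec:bids} an adversary generates the bids, which fixes the parcels and
the vector $a$ of each bidder. Section~\ref{sec:prices} shows that the prices must
become large. Section~\ref{sec:bonus} shows that the parcels overlap too much for
many bonuses to be collected. In Section~\ref{sec:finish} we choose the vectors $b$,
so that the high prices are justified only by bidders whom the auction cannot
identify.

Two of the ingredients are familiar. Pairwise overlapping bundles are the usual
obstacle to packing, as in~\cite{Nis02}. Passing repeatedly to the cheapest part of a
set is the usual adversary for online covering; see~\cite{BN09}.

\subsection{The Bids}\label{sec:bids}
Let $\alpha$ be sufficiently large, and let $\lambda\ge1$ be an integer with
$8^\lambda\le\sqrt\alpha$. Put $L=\lceil\alpha\rceil$ and
$K=\lceil\log_2(4\lambda L)\rceil$. Choose a multiple $r$ of $8$ such that
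$\theta=K/r$ satisfies
\begin{equation}\label{eq:theta}
2\cdot8^\lambda/\alpha\ \le\ \theta\ \le\ 4\cdot 8^\lambda/\alpha .
\end{equation}
For large $\alpha$ this is possible, and $K\ge4$, $\theta\le1/40$ and $r\ge160$. Let
$N=r^{(K+1)\lambda}$, and let $m$ be a sufficiently large multiple of $N$. There are
$(rm)^{\lambda L}$ \emph{types} of bidder. Each type has $Lm$ numbered copies, which
always bid alike.

Fix a clock auction. Interpolate linearly between its successive price vectors, so
that prices rise continuously and round $t$ occurs at time $t$. The \emph{weight} of
item $j$ at a given time is $w_j=\max(1,p_j)$.

At each time, each type \emph{follows} a set of items. This set is initially
$\Omega$, and it only shrinks. When it shrinks from $D$ to $D'$, the type
\emph{drops} the parcel $E=D\setminus D'$, and for this type we set $a_j=w_j-1$ for
$j\in E$, using the weights at that moment. Let $h_j$ equal $w_j$ for as long as some
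type follows a set containing $j$, and let it stay constant afterwards. Thus $h_j$ is
continuous and non-decreasing.

\paragraph{Families, markets and bundles.}
A \emph{family} $F$ is founded on a non-empty set $G$ whose size is a multiple of $N$
and whose current weights all lie in an interval $[\tau_F,2\tau_F)$, where
$\tau_F\ge1$. For each \emph{rank} $s=1,\dots,\lambda$, each item of $G$ is given one
\emph{home label} and a sequence of $K$ \emph{guest labels}, all in $\{1,\dots,r\}$.
Each of the $N$ possible strings of labels is used equally often. The \emph{budget}
of the family is $V_F=4\tau_F|G|$.

A \emph{market} of rank $s$ consists of the items of $G$ with prescribed home labels
at ranks $1,\dots,s-1$. Its budget is $V=V_F(8/r)^{s-1}$. The market $G$, of rank
$1$, opens when the family is founded. From now on, ``market'' refers only to those
that open at some time. In a market $M$ of rank $s$, the \emph{home set} of a label
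$c$ consists of the items whose home label at rank $s$ is $c$. The \emph{bundle}
$D_c$ consists of the items that have $c$ as home or guest label at rank $s$. Each
item of $M$ lies in at most $K+1\le2K$ bundles, and $|D_c|\le2\theta|M|$.

A bundle $D_c$ of an open market with budget $V$ is \emph{live} while
$w(D_c)<4\theta V$, and \emph{dead} otherwise. It may be dead when the market opens.
When a live bundle dies, the types following it drop all of it.

At time $0$ we found a family of \emph{generation} $1$ on $\Omega$, with $\tau_F=1$,
and divide the types evenly among the bundles of its first market.

\paragraph{Closing a market.}
A market $M$, of rank $s$ and budget $V$, closes as soon as $h(M)=V$. Any deaths at
that moment are processed first. Then we do the following.
\begin{enumerate}
\item If $s<\lambda$, select the $r/8$ live bundles whose home sets have least
weight. These home sets open as markets of rank $s+1$ in the same family.
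\item Attach every other item that lies in a live bundle to one live bundle
containing it. If the generation is less than $L$, split the items attached to each
bundle into weight classes $[2^k,2^{k+1})$. Discard fewer than $N$ items of each
class to make its size a multiple of $N$. Found a family of the next generation on
each non-empty class.
\item Each new market was created from, and lies inside, one live bundle $D$. Divide
the types following $D$ as evenly as possible among the live bundles of the markets
created from $D$. If there are no such markets, these types drop all of $D$.
\end{enumerate}
A parcel \emph{belongs to} the family of the bundle from which it was dropped.

We check that this is well defined. A dead bundle $D$ has $h(D)\ge4\theta V$. Since
$h(M)\le V$ up to the closing time, at most $2KV/(4\theta V)=r/2$ bundles are dead.
So Step~1 is possible. The markets form a tree with at most $\lambda L$ levels, and
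markets on the same level are disjoint. Each division of types is into at most $rm$
groups, so every live bundle is followed by some type.

Moreover,
\begin{equation}\label{eq:open}
\text{a market $M$ with budget $V$ has } h(M)\le V/2 \text{ when it opens.}
\end{equation}
At rank $1$ this holds because all weights are below $2\tau_F$. A home set selected
in Step~1 weighs no more than each of at least $3r/8$ other home sets of live
bundles. These are disjoint and have total weight at most the budget $V'$ of the
closing market. So the selected set weighs at most $8V'/(3r)$, which is less than
half of its own budget $8V'/r$.

\paragraph{The reported sets.}
In round $t$, a bidder reports the union of the set she currently follows, all items
of price at most $1$, and all her dropped parcels whose weights have not changed
since they were dropped. This depends only on the prices up to time $t$.

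When the auction stops, continue the process by raising all prices at unit speed.
Every open market has a live bundle, so every market eventually closes. The parcels
of each type then partition $\Omega$. In round $t$, a parcel not yet dropped has
$q\le a$, and a parcel already dropped has $q\ge a$. Hence every report equals the
set~(\ref{eq:demand}). By Lemma~\ref{lem:parcel}, \emph{all the bids are truthful,
whichever vectors $b\in[a/\alpha,a/2]$ we give to the individual bidders.}

The auction does stop against this adversary. Suppose not. There are only finitely
many deaths and closings. After the last of them, the prices of the items still
followed are bounded, and so converge. Continuing the process from these limits gives
valuations that are consistent with the entire infinite sequence of bids. The auction
would not stop on that instance, a contradiction.

\subsection{The Prices Become Large}\label{sec:prices}
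Let $P$ be the final value of $h(\Omega)$, and let $\mathcal V=\sum_FV_F$, where the
sum is over all families.

\begin{lemma}\label{lem:prices}
We have $P\ge\lambda\mathcal V/2$ and $\mathcal V\ge2\alpha m$.
\end{lemma}
\begin{proof}
By~(\ref{eq:open}), $h(M)$ rises by at least half the budget of $M$ while $M$ is
open. Markets that are open at the same time are disjoint, so these increases add up.
A family $F$ has $(r/8)^{s-1}$ markets of rank $s$, whose budgets sum to $V_F$. This
gives the first inequality.

For the second, we count the items that never reach a family of generation $L$. An
item that is in no live bundle when its market closes has only dead guest labels at
that rank. Such items form at most a $2^{-K}$ fraction of the market. Over all levels
of the tree, there are at most $\lambda L2^{-K}m\le m/4$ of them.

The other losses are the items discarded in Step~2. The budget of a new family is at
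most four times that of the closing market, so all budgets are at most $4^Lm$. The
same bound holds for the weight of an item in a live bundle. For fixed $\alpha$, each
closing therefore produces $O(\log m)$ classes. The number of markets, and hence the
number of discarded items, is thus polylogarithmic in $m$. So for large $m$, at least
$m/2$ items lie in a family of each of the $L$ generations. As $V_F\ge4|G|$, we get
$\mathcal V\ge2Lm$. \qed
\end{proof}

\subsection{Few Bonuses Can Be Collected}\label{sec:bonus}
Call the markets of rank $\lambda$ in a family $F$ its \emph{cells}, and call their
union $Z_F$ its \emph{core}. Then $|Z_F|=|G|/8^{\lambda-1}$, so
\begin{equation}\label{eq:core}
\tau_F|Z_F|/2=V_F/8^\lambda .
\end{equation}
Parcels of all $\lambda$ ranks compete for the core. This is why the following bound,
unlike the price bound of Lemma~\ref{lem:prices}, does not count $V_F$ once per rank.

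\begin{lemma}\label{lem:bonus}
Fix a family $F$ and an allocation $(S_1,\dots,S_n)$. Suppose that every bidder $i$
with $S_i\neq\emptyset$ has $1+b_j\ge\tau_F/2$ whenever $E$ is a parcel of hers
belonging to $F$ and $j\in(E\cap Z_F)\setminus S_i$. Then the bonuses $\pi_E(S_i)$,
over all bidders $i$ and all their parcels $E$ belonging to $F$, sum to at most
$320\,\theta V_F$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_F$. All cells $Y$ have the same size $|G|/r^{\lambda-1}$ and the
same budget $V^*=\tau8^\lambda|Y|/2$.

Consider a pair $(i,E)$ with positive bonus, so $S_i\ne\emptyset$. Say $E$ was
dropped from the bundle $D_c$ of a market $M$ with rank $s$ and budget $V$. Then
$a(E)\le4\theta V$, and $M$ contains $V/V^*$ cells. If $s=\lambda$, \emph{assign} the
pair to the cell $M$. If $s<\lambda$, assign it to every cell of $M$ outside the home
set of $c$. In both cases it is assigned to at least $V/(2V^*)$ cells. Summing over
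these cells,
\begin{equation}\label{eq:share}
\pi_E(S_i)\ \le\ \sum_{Y}\Big(8\theta V^*-\frac{(\alpha-1)\tau}{2}\,
\big|(E\cap Y)\setminus S_i\big|\Big).
\end{equation}

We claim that any $40$ pairs assigned to the same cell $Y$ satisfy
\begin{equation}\label{eq:lost}
\sum_{(i,E)}\big|(E\cap Y)\setminus S_i\big|\ \ge\ 200\,\theta^2|Y| .
\end{equation}
For a pair as above, let $\Gamma\subseteq D_c$ be the set of items of $Y$ that have
$c$ as a guest label at rank $s$. The guest labels of a uniformly random item of $Y$
are independent and uniform, because $Y$ is defined by home labels only. Thus
$|\Gamma|=(1-(1-1/r)^K)|Y|\ge(\theta-\theta^2/2)|Y|$.

Write $E=D_c\setminus D'$, where $D'$ is the next set that the bidder follows. If
$s<\lambda$, then $D'$ lies in the home set of $c$ or among the items attached in
Step~2, so it misses $Y$. If $s=\lambda$, then
$|D'|\le2\theta|D_c|\le4\theta^2|Y|$. So the sizes of the $40$ sets $\Gamma\cap E$
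sum to at least $(40\theta-200\theta^2)|Y|$.

On the other hand, suppose that $k_s$ of the pairs have rank $s$. The fraction of $Y$
that lies in none of the sets $\Gamma$ is at least
\[
\prod_{s}\Big(1-\frac{k_s}{r}\Big)^K\ \ge\ (1-y)^K\ \ge\
1-Ky+\binom K2y^2-\binom K3y^3\ \ge\ 1-Ky+\frac{(Ky)^2}{4},
\]
where $y=40/r$. The last step uses $K\ge4$ and $Ky=40\theta\le1$. So the union of the
sets $\Gamma$ has size at most $(40\theta-400\theta^2)|Y|$. The sets $E\cap S_i$ of
distinct pairs are disjoint, so the sizes of the sets $\Gamma\cap E\cap S_i$ sum to
at most this quantity. Subtracting gives~(\ref{eq:lost}).

Hence, for any $40$ pairs assigned to $Y$, the terms for $Y$ in~(\ref{eq:share}) sum
to at most
\[
320\,\theta V^*-100(\alpha-1)\tau\theta^2|Y|
\ =\ \theta\tau|Y|\big(160\cdot8^\lambda-100(\alpha-1)\theta\big)\ \le\ 0,
\]
by~(\ref{eq:theta}) and $\alpha\ge5$. So fewer than $40$ pairs have a positive term
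for $Y$, and each such term is at most $8\theta V^*$. Summing over the $V_F/V^*$
cells completes the proof. \qed
\end{proof}

\subsection{Choosing the Valuations}\label{sec:finish}
We will select one copy number $\iota$. Copy $\iota$ of every type is \emph{strong}
and has $b=a/2$. Give each item $j$ to the strong copy of a type that dropped it
last. This type has $a_j=h_j-1$, where $h$ now denotes the final vector. Therefore
\begin{equation}\label{eq:opt}
\OPT\ \ge\ \sum_j\Big(1+\frac{h_j-1}{2}\Big)\ \ge\ \frac P2 .
\end{equation}

For every other bidder, and each of her parcels $E$ belonging to a family $F$, we
will \emph{mark} some items of $E\cap Z_F$. She has
$b_j=\max\{a_j/\alpha,(\tau_F-1)/2\}$ on these items, and $b_j=a_j/\alpha$ on all
unmarked items. This is allowed, since $a_j\ge\tau_F-1$ on $E$. The parcel dropped at
time $0$ belongs to no family, but it has $a=0$ and so has no bonus. Note also that
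$a_j\le h_j$ for every bidder, and that $m\le P/\alpha$ by Lemma~\ref{lem:prices}.

\paragraph{Proof of Theorem~\ref{thm:det}.}
Take $\lambda=1$. The allocation $(S_1,\dots,S_n)$ is determined by the bids, so we
may choose the vectors $b$ after seeing it. At most $m$ bidders receive items. Choose
$\iota$ so that no strong bidder does. For every other bidder $i$, mark
$(E\cap Z_F)\setminus S_i$. Then Lemma~\ref{lem:bonus} applies to every family, and
nobody receives an item that is marked for her. The welfare is at most
\[
m+\frac P\alpha+320\,\theta\mathcal V\ =\ O\Big(\frac P\alpha\Big),
\]
since $\theta\le32/\alpha$ and $\mathcal V\le2P$. Now apply~(\ref{eq:opt}). \qed

\paragraph{Proof of Theorem~\ref{thm:lot}(i).}
Take $\lambda=\lfloor\log_8\sqrt\alpha\rfloor$, and mark all of $E\cap Z_F$. The
distribution of the allocation is determined by the bids. There are $Lm$ copy numbers
and at most $m$ winners. So we can choose $\iota$ such that the probability that some
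strong bidder receives an item is at most $1/\alpha$. This event contributes at most
$\OPT/\alpha$ to the expected welfare. Outside this event, Lemma~\ref{lem:bonus}
applies. By~(\ref{eq:theta}), (\ref{eq:core}) and Lemma~\ref{lem:prices}, the welfare
is then at most
\[
m+\frac P\alpha+\sum_F\frac{\tau_F|Z_F|}{2}+320\,\theta\mathcal V
\ \le\ \frac{2P}{\alpha}
+\frac{2P}{\lambda}\Big(\frac1{8^\lambda}+\frac{1280\cdot8^\lambda}{\alpha}\Big)
\ =\ O\Big(\frac{P}{\sqrt\alpha\log\alpha}\Big).
\]
Again~(\ref{eq:opt}) completes the proof. \qed

\section{Tightness of the Bound for Lotteries}\label{sec:upper}
We now prove Theorem~\ref{thm:lot}(ii). The auction runs in phases, and each phase
halves the demand that it tolerates for an item. Within a phase it uses the
multiplicative weights method for fractional packing~\cite{GK07}, at the scale of a
tiny increment. Between phases it raises prices multiplicatively, and at the end it
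samples from the bids. These two steps follow the posted-price mechanisms
of~\cite{BGN03,KV12}. What is specific to near-submodular valuations is the use of
two sampling rates, and the proof that earlier phases can afford to give way to later
ones.

\subsection{The Auction}
Let $2^k$ be the least power of two greater than $n$, and let
$\ell=\lceil\log_2(2m)\rceil$. Choose $\epsilon>0$ so that $\eta=\epsilon me^\ell$
satisfies $7(k+1)\eta\le1/3$. Put $\kappa=\lceil\log_2(32\alpha)\rceil$ and
$\Lambda=6\kappa$.

\vspace{5pt}
\noindent\underline{The prices}: There are phases $s=0,\dots,k$, and we put
$K_s=2^{k-s}$. Phase $0$ starts from zero prices. A phase is a sequence of
\emph{blocks}. A block of phase $s$ that starts from prices $p$ sets $y_j=\epsilon$
for all $j$, and then repeats the following round $2^s\ell$ times.
\begin{quote}
Post the prices $p+y$, and let $d_j$ be the number of bids containing $j$. If
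$\sum_jd_jy_j\ge K_s\,y(\Omega)$, \emph{abort} the block and start a new one from
$p+y$. Otherwise multiply each $y_j$ by $1+d_j/2^k$.
\end{quote}
The phase ends when a block is completed without aborting. Let $p^s$ now denote the
last prices posted in phase $s$, and let $x_j^s$ be the average of $d_j/K_s$ over its
completed block. The next phase starts from the prices $p_j^s(1+x_j^s)$.

\vspace{5pt}
\noindent\underline{The lottery}: Each bid made in a completed block is a
\emph{ticket}. Let $\mu=1/(2^k\ell)$, so that each bidder has fewer than $2/\mu$
tickets. Choose $\delta$ to be $1/(2\Lambda)$ or $1/(4\Lambda\sqrt\alpha)$, with
equal probability. Each bidder independently draws at most one of her tickets, each
with probability $\delta\mu$. Among the drawn tickets containing an item, one from
the latest phase receives it.

\vspace{5pt}
Observe that each bidder has $1/(\mu K_s)$ tickets from phase $s$, and that exactly
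$x_j^s/\mu$ tickets from phase $s$ contain $j$.

\subsection{A Welfare Guarantee}
Let $u_i(p)=\max_S(v_i(S)-p(S))$ and $U(p)=\sum_iu_i(p)$. Let
$V=\mu\sum v_i(D)$, where the sum is over all bidders $i$ and all their tickets $D$.

\begin{lemma}\label{lem:dual}
The auction stops, and $x_j^s\le3$ for all $j$ and $s$. Moreover,
\[
\OPT\le p^k(\Omega)+U(p^k)\le3V
\qquad\text{and}\qquad \sum_{s}U(p^s)/K_s\le2V .
\]
\end{lemma}
\begin{proof}
Each update multiplies $y(\Omega)$ by at most $1+2^{-s}$, so $y(\Omega)\le\eta$
always. Since $1+z\ge2^z$ on $[0,1]$, a completed block ends with
$y_j\ge\epsilon2^{\ell x_j^s}$. Thus $2^{\ell x_j^s}\le me^\ell$, which gives
$x_j^s\le3$.

If a block aborts, then evaluating its last bids at the prices $p$ gives
\[
U(p)\ \ge\ U(p+y)+\sum_jd_jy_j\ \ge\ U(p+y)+K_s\,y(\Omega).
\]
Now $U$ is non-negative and non-increasing, and $y(\Omega)\ge\epsilon m$. So the
auction stops. Also, the aborted blocks of phase $s+1$ raise the total price by at
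most $U(p^s)/K_{s+1}$. No block aborts in phase $0$, because $K_0>n$.

Let $W_s=U(p^s)/K_s+\sum_jx_j^sp_j^s$ and $W=\sum_sW_s$. We have shown that
$p^0(\Omega)\le\eta$ and $p^{s+1}(\Omega)\le p^s(\Omega)+2W_s+\eta$. Since
$v_i(S)\le u_i(p^k)+p^k(S)$ for every $S$,
\[
1\ \le\ \OPT\ \le\ p^k(\Omega)+U(p^k)\ \le\ 2W+(k+1)\eta .
\]
A ticket $D$ of phase $s$ was demanded at prices between $p^s-y$ and $p^s$, where $y$
is the last offset posted in that phase. So $v_i(D)\ge u_i(p^s)+p^s(D)-y(D)$. Summing
over tickets gives $V\ge W-3(k+1)\eta$. Hence
$1\le p^k(\Omega)+U(p^k)\le2V+\frac13$. It follows that $V\ge\frac13$, so
$p^k(\Omega)+U(p^k)\le3V$ and $W\le V+\frac17\le2V$. \qed
\end{proof}

Let $X_j^s=\sum_{s'\ge s}x_j^{s'}$. An item $j$ of a ticket $D$ from phase $s$ is
\emph{congested} if $X_j^s>\Lambda$. Let $C(D)$ be the set of congested items of $D$.

\begin{lemma}\label{lem:congested}
Summing over all tickets, $\mu\sum v_i(C(D))\le V/(4\alpha)$.
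\end{lemma}
\begin{proof}
If $X_j^s>\Lambda$ then $s+\kappa\le k$, because every $x_j^{s'}$ is at most $3$.
Using $v_i(C)\le u_i(p^{s+\kappa})+p^{s+\kappa}(C)$, we obtain
\begin{equation}\label{eq:congested}
\mu\sum v_i(C(D))\ \le\ \sum_{s\le k-\kappa}\frac{U(p^{s+\kappa})}{K_s}
+\sum_j\ \sum_{s:X_j^s>\Lambda}x_j^s\,p_j^{s+\kappa}.
\end{equation}
As $K_s=2^\kappa K_{s+\kappa}$, the first sum is at most $2^{-\kappa}\cdot2V$ by
Lemma~\ref{lem:dual}. For the second, note that $1+x\ge4^{x/3}$ on $[0,3]$. Hence
\[
p_j^k\ \ge\ p_j^{s+\kappa}\prod_{s+\kappa\le s'<k}(1+x_j^{s'})
\ \ge\ p_j^{s+\kappa}\cdot4^{X_j^s/3-\kappa-1}.
\]
Also, since $x_j^s=X_j^s-X_j^{s+1}\le3$,
\[
\sum_{s:X_j^s>\Lambda}x_j^s\,4^{-X_j^s/3}\ \le\
\int_{\Lambda-3}^\infty4^{-z/3}\,dz\ \le\ 9\cdot4^{-2\kappa}.
\]
So the second sum in~(\ref{eq:congested}) is at most
$36\cdot4^{-\kappa}p^k(\Omega)\le108\cdot4^{-\kappa}V$. The lemma follows from
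$2^\kappa\ge32\alpha$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lot}(ii).}
Order the items. For a ticket $D$ of bidder $i$ and $j\in D$, let $\beta^D_j$ be the
minimum of $v_i(j\mid Q)$ over all sets $Q$ of items that precede $j$ in $D$. For
every $J\subseteq D$,
\begin{equation}\label{eq:beta}
v_i(J)\ge\beta^D(J)\qquad\text{and}\qquad
v_i(D\setminus J)\ge v_i(D)-\alpha\,\beta^D(J).
\end{equation}
For the first inequality, add the items of $J$ in order to the empty set. For the
second, add them in order to $D\setminus J$. When $j$ is added, all of its
predecessors in $D$ are present, so its marginal value is at most $\alpha\beta_j^D$.

Let $A=\mu\sum\beta^D(D\setminus C(D))$, summed over all tickets. Fix $\delta$. Given
that a ticket is drawn, it loses any particular uncongested item with probability at
most $\delta\Lambda$, by a union bound over the tickets of the other bidders.

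Take $\delta=1/(2\Lambda)$. By the first inequality in~(\ref{eq:beta}), the expected
welfare is at least
\[
\delta(1-\delta\Lambda)A\ =\ \frac{A}{4\Lambda}.
\]
Now take $\delta=1/(4\Lambda\sqrt\alpha)$. We use the second inequality, and count
every congested item as lost. Since $\beta^D(C(D))\le v_i(C(D))$,
Lemma~\ref{lem:congested} shows that the expected welfare is at least
\[
\delta\Big(V-\frac V4-\alpha\delta\Lambda A\Big)
\ =\ \frac{3V}{16\Lambda\sqrt\alpha}-\frac{A}{16\Lambda}.
\]
The average of the two bounds is at least $3V/(32\Lambda\sqrt\alpha)$. By
Lemma~\ref{lem:dual}, this is at least $\OPT/(192\kappa\sqrt\alpha)$. \qed

\vspace{5pt}
The outcome can also be given the same rationality guarantee as that of the SMRA.
Charge each winner, for the set $S\subseteq D$ she receives, the prices $p$ of the
round in which she bid $D$. Then $p_j\le v_i(j\mid D\setminus j)\le\alpha\beta^D_j$
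for $j\in D$. So $p(S)\le\alpha\,v_i(S)$, that is, she is $\alpha$-individually
rational.

\section{A Lower Bound under Locally Optimal Bidding}\label{sec:local}
We now prove Theorem~\ref{thm:local}. Each bidder will have a small secret set $H$,
which she values roughly like the Type~I bidders of~\cite{BCV15}: the first item is
worth about $\alpha$, and each further item about $\alpha^2$. Planting a random set
is a standard device in query lower bounds~\cite{MSV08}. Here, however, the set must
stay hidden for any number of rounds. We arrange that $H$ has no effect on large
sets, and that a large bid remains locally optimal until almost every price is about
$\alpha$. By then, no single item of $H$ is worth adding.

\subsection{The Valuations}
Fix $1<\gamma<\alpha$, and an integer $z\ge2$ large enough that
$\gamma\le\alpha(1-\gamma^2/z)$. Define
\[
g(x)=x+(\gamma-1)\Big\lfloor\frac{(x-z^2)^+}{z}\Big\rfloor
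\qquad\text{and}\qquad\varphi(x)=\Big(1-\frac{x}{z^2}\Big)^+ .
\]
Let $\psi(0)=0$, and $\psi(y)=\gamma-1+(\gamma^2-1)(y-1)$ for $y\ge1$. For a set $H$
of $z$ items, put
\[
v_H(S)=g(|S|)+\varphi(|S|)\cdot\psi(|S\cap H|).
\]
We also use the \emph{null valuation} $v_0(S)=g(|S|)$. Its marginal values are $1$ or
$\gamma$, so it is $\alpha$-near-submodular.

\begin{lemma}
The valuation $v_H$ is monotone and $\alpha$-near-submodular.
\end{lemma}
\begin{proof}
For $j\notin S$, with $x=|S|$ and $y=|S\cap H|$, let
\[
\Delta(j,S)=g(x+1)-g(x)+\mathbf 1[j\in H]\,\varphi(x+1)\big(\psi(y+1)-\psi(y)\big).
\]
Then $\Delta(j,S)\ge1$, and
$\Delta(j,S)-v_H(j\mid S)=(\varphi(x)-\varphi(x+1))\psi(y)$ lies in
$[0,\gamma^2/z]$. So
\[
(1-\gamma^2/z)\,\Delta(j,S)\ \le\ v_H(j\mid S)\ \le\ \Delta(j,S).
\]
It remains to show that $\Delta(j,S')\le\gamma\Delta(j,S)$ for $S\subseteq S'$. If
$j\notin H$ or $|S'|\ge z^2$, then $\Delta(j,S')\le\gamma$ and we are done. Otherwise
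both increments of $g$ equal $1$. With $f=\varphi(|S|+1)\le1$, we get
\[
\Delta(j,S')\ \le\ 1+f(\gamma^2-1)\ \le\ \gamma\big(1+f(\gamma-1)\big)
\ \le\ \gamma\Delta(j,S),
\]
as required. \qed
\end{proof}

\subsection{The Bids}
Given a provisional set $S$ and quoted prices $p$, define the \emph{default bid} as
follows. Start from $T=\Omega\setminus S$. While the most expensive item of $T$ costs
more than $g(x)-g(x-1)$, where $x=|S\cup T|$, delete it. Ties are broken in a fixed
order. This bid does not depend on $H$. Let $C=S\cup\{j:p_j\le\gamma\}$, and note
that $S\cup T\subseteq C$.

\begin{lemma}\label{lem:default}
The default bid is locally optimal for $v_0$. It is also locally optimal for $v_H$ if
$|C|\ge z^2+z$ or $C\cap H=\emptyset$.
\end{lemma}
\begin{proof}
Consider $v_0$. No exchange helps, since $T$ consists of the cheapest items outside
$S$. No deletion helps, since the procedure stopped. No addition helps, since the
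cheapest item available is the one that was deleted last.

Suppose $|C|\ge z^2+z$. As $g(x)-g(x-1)=\gamma$ at $x=z^2+z$, the procedure stops
with $|S\cup T|\ge z^2+z$. So $v_H=v_0$ on $S\cup T$ and on all neighbouring sets.

Suppose $C\cap H=\emptyset$. Then $v_H=v_0$ on $S\cup T$ and on all neighbouring sets
that avoid $H$. Any other neighbouring bid is $T'\cup j$, where $j\in H$ and $T'$ is
$T$ with at most one item deleted. We have
$v_H(j\mid S\cup T')\le\Delta(j,S\cup T')\le\gamma<p_j$. So this bid is worse than
$T'$, which is no better than $T$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:local}.}
Let $m\to\infty$ with $\gamma$ and $z$ fixed, and take $n=\lceil m^{3/2}\rceil$.
Bidder $i$ has valuation $v_{H_i}$, where the $H_i$ are independent, uniformly random
sets of $z$ items. She makes the default bid whenever it is locally optimal.
Otherwise she chooses a locally optimal bid by some fixed rule.

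We first bound the welfare of the auction. Fix $i$, the other sets $H_{i'}$, and the
random choices of the auction. Consider the \emph{null run}, in which bidder $i$
instead has valuation $v_0$ and always makes the default bid. Her sets $C$ only
shrink during this run, because prices rise and her next provisional set lies in
$S\cup T\subseteq C$. Let $C^*$ be the first of these sets with fewer than $z^2+z$
items, or $\emptyset$ if there is none. Let $S^*$ be the set allocated to her if it
has fewer than $z^2$ items, and $\emptyset$ otherwise.

Neither $C^*$ nor $S^*$ depends on $H_i$. So $H_i$ meets $C^*\cup S^*$ with
probability at most $3z^3/m$. If it does not, then Lemma~\ref{lem:default} and
induction on the rounds show that the real run equals the null run. In that case her
allocated set $S_i$ has value exactly $g(|S_i|)$. In every case its value is at most
$g(|S_i|)+\gamma^2z$. Since $g(x)\le(1+\gamma/z)x$, the expected welfare is at most
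\[
(1+\gamma/z)\,m+n\cdot\frac{3\gamma^2z^4}{m}\ =\ (1+\gamma/z+o(1))\,m .
\]

For the optimum, scan the bidders, and give bidder $i$ the set $H_i$ whenever all of
it is still available. While at least $m/z$ items remain, each bidder succeeds with
probability at least $(2z)^{-z}$, for large $m$. As $n/m\to\infty$, with probability
$1-o(1)$ at least $(1-1/z)m$ items are allocated. Also
$v_H(H)=z+(1-1/z)\psi(z)\ge(1-1/z)^2\gamma^2z$. Thus
\[
\mathbb E[\OPT]\ \ge\ (1-o(1))\,(1-1/z)^3\,\gamma^2m .
\]
The welfare ratio is at least the ratio of these two expectations. Letting
$m\to\infty$, then $z\to\infty$, and then $\gamma\to\alpha$ proves the theorem. \qed

\vspace{5pt}
The extra factor of $\alpha$ under locally optimal bidding is therefore caused by the
direction of the prices. If prices could fall, the auctioneer could price every item
prohibitively, lower one price until somebody bids, let that bidder keep the item,
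and repeat. With locally optimal bids and negligible decrements, this is the greedy
algorithm of~\cite{LLN06}, which has ratio $1+\alpha$.

\section{A Lower Bound under Secure Bidding}\label{sec:secure}
A bid $T$ is \emph{secure}, given a provisional set $S$, if every subset of $S\cup T$
is worth at least its price~\cite{BCV15}. Items of $S$ are counted at the prices bid
for them. Here the valuation from the truthful tightness example of~\cite{BCV15}
already suffices.

\begin{observation}
Under profit-maximizing secure bidding, every ascending item-price auction has
welfare ratio at least $\alpha$. This remains true if prices are allowed to fall.
\end{observation}
\begin{proof}
One uniformly random bidder has valuation $|S|+(\alpha-1)(|S|-1)^+$, and the others
have valuation $|S|$. For both valuations, a set is secure exactly when each of its
items costs at most $1$. For both, bidding on all available items of price at most
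$1$ is a profit-maximizing secure bid. These bids do not identify the special bidder,
so the expected welfare is at most $m+(\alpha-1)m/n$. But
$\OPT=m+(\alpha-1)(m-1)$. Let $n,m\to\infty$. \qed
\end{proof}

Thus the guarantees of~\cite{BCV15} for locally optimal and for secure bidding are
both within an additive $1$ of the best possible for ascending item-price auctions.
For truthful bidding, our lower bounds use the fact that prices are anonymous and
chosen deterministically, and that bids are unconditional. We do not know whether
they survive when any one of these assumptions is removed.

\begin{thebibliography}{99}
\bibitem{BGN03} Y.~Bartal, R.~Gonen and N.~Nisan. Incentive compatible multi unit
combinatorial auctions. In \emph{TARK}, 2003.

\bibitem{BN10} L.~Blumrosen and N.~Nisan. Informational limitations of ascending
combinatorial auctions. \emph{Journal of Economic Theory}, 145:1203--1223, 2010.

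\bibitem{BCHV16} N.~Bousquet, Y.~Cai, C.~Hunkenschr\"oder and A.~Vetta. On the
economic efficiency of the combinatorial clock auction. In \emph{SODA}, 2016.
arXiv:1507.06495.

\bibitem{BCV15} N.~Bousquet, Y.~Cai and A.~Vetta. Welfare and rationality guarantees
for the simultaneous multiple-round ascending auction. In \emph{WINE}, 2015.
arXiv:1510.00295.

\bibitem{BN09} N.~Buchbinder and J.~Naor. Online primal-dual algorithms for covering
and packing. \emph{Mathematics of Operations Research}, 34(2), 2009.

\bibitem{FGGS22} M.~Feldman, V.~Gkatzelis, N.~Gravin and D.~Schoepflin. Bayesian and
randomized clock auctions. arXiv:2202.09291, 2022.

\bibitem{FKL12} H.~Fu, R.~Kleinberg and R.~Lavi. Conditional equilibrium outcomes via
ascending price processes with applications to combinatorial auctions with item
bidding. In \emph{EC}, 2012.

\bibitem{GK07} N.~Garg and J.~K\"onemann. Faster and simpler algorithms for
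multicommodity flow and other fractional packing problems. \emph{SIAM Journal on
Computing}, 37(2), 2007.

\bibitem{KV12} P.~Krysta and B.~V\"ocking. Online mechanism design (randomized
rounding on the fly). In \emph{ICALP}, 2012.

\bibitem{LLN06} B.~Lehmann, D.~Lehmann and N.~Nisan. Combinatorial auctions with
decreasing marginal utilities. \emph{Games and Economic Behavior}, 55(2), 2006.

\bibitem{Mil00} P.~Milgrom. Putting auction theory to work: the simultaneous
ascending auction. \emph{Journal of Political Economy}, 108(2), 2000.

\bibitem{MSV08} V.~Mirrokni, M.~Schapira and J.~Vondr\'ak. Tight
information-theoretic lower bounds for welfare maximization in combinatorial
auctions. In \emph{EC}, 2008.

\bibitem{Nis02} N.~Nisan. The communication complexity of approximate set packing and
covering. In \emph{ICALP}, 2002.

\bibitem{PRRS03} D.~Porter, S.~Rassenti, A.~Roopnarine and V.~Smith. Combinatorial
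auction design. \emph{Proceedings of the National Academy of Sciences}, 100(19),
2003.

\bibitem{RTV16} T.~Roughgarden, I.~Talgam-Cohen and J.~Vondr\'ak. When are welfare
guarantees robust? arXiv:1608.02402, 2016.
\end{thebibliography}

\end{document}
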